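# An Extrapolated Inexact ABCD Method with Root-Exponential Convergence for Least Squares Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Toh and Yang solve least squares semidefinite programming (LSSDP) through its dual by an inexact accelerated block coordinate descent (ABCD) method. They prove an $O(1/k^2)$ bound on the objective gap when the dual has a solution. We combine their method with rational extrapolation along the Tikhonov regularization path. The new method uses the same symmetric Gauss–Seidel cycles, stores a fixed number of vectors, needs no further knowledge of the problem, and keeps the $O(1/k^2)$ bound. On every semialgebraic problem that is bounded below, its objective gap is $O(e^{-c\sqrt k})$ for some $c>0$. This covers every feasible LSSDP problem with polyhedral side constraints, without Slater's condition, strict complementarity or dual solvability. The constant $c$ is explicit in terms of the regularization path and does not otherwise depend on the dimension. We also prove that no deterministic first-order method can improve on the order $\sqrt k$ in a bound of this kind.

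**Keywords:** Least squares SDP, accelerated block coordinate descent, extrapolation, semialgebraic optimization, oracle complexity.

**AMS subject classifications.** 90C06, 90C22, 90C25, 65B05.

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with the trace inner product, and $\mathcal S^n_+$ for the positive semidefinite ones. The least squares semidefinite programming (LSSDP) problem is

$$
(\mathbf P)\qquad \min\Big\{\tfrac12\|X-G\|^2+\tfrac12\|s-g\|^2 \;\Big|\; \mathcal A_EX=b_E,\ \mathcal A_IX=s,\ X\in\mathcal S^n_+\cap\mathcal P,\ s\in\mathcal K\Big\}.
$$

Here $\mathcal A_E,\mathcal A_I$ are linear maps, and $\mathcal P,\mathcal K$ are nonempty closed convex sets, usually boxes. With $\delta_{\mathcal C}$ and $\delta^*_{\mathcal C}$ denoting the indicator and support functions of a set $\mathcal C$, the dual problem reads

$$
\begin{aligned}
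(\mathbf D)\qquad \min\ \ &-\langle b_E,y_E\rangle+\delta_{\mathcal S^n_+}(S)+\delta^*_{\mathcal P}(-Z)+\delta^*_{\mathcal K}(-v)+\tfrac12\|\mathcal A_E^*y_E+\mathcal A_I^*y_I+S+Z+G\|^2\\
&+\tfrac12\|g+v-y_I\|^2-\tfrac12\|G\|^2-\tfrac12\|g\|^2 .
\end{aligned}
$$

It is an instance of the multi-block convex problem

$$
\min\big\{\bar F(x_0,x):=\varphi(x_0)+p(x_1)+\phi(x_0,x)\ \big|\ x_0\in\mathcal X_0,\ x=(x_1,\dots,x_s)\in\mathcal X\big\}, \tag{1}
$$

in which the spaces are Euclidean, $\varphi$ and $p$ are closed proper convex functions, and $\phi$ is finite and convex. Eliminating $x_0$ gives

$$
F(x):=p(x_1)+f(x),\qquad f(x):=\min_{x_0}\{\varphi(x_0)+\phi(x_0,x)\}. \tag{2}
$$

Sun, Toh and Yang [24] designed an inexact accelerated block coordinate gradient descent (ABCGD) method for (1), called ABCD when it is applied to $(\mathbf D)$. It carries out each step of the inexact accelerated proximal gradient (APG) method of [15] by one symmetric Gauss–Seidel cycle. Their main result [24, Theorem 3.1] is that $F(x^k)-\min F=O(1/k^2)$, provided that a minimizer exists and the weighted errors are summable.

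Later block methods, such as those in [10, 17], admit more general models at the same rate. For APG methods, a change of momentum gives $o(1/k^2)$ [1], although with no universal quantitative gain [26]. If $F-\min F$ grows at least like the $\gamma$th power of the distance to the solution set, with $\gamma>2$, then restarting [20, 21] or strong damping [2] gives $O(k^{-2\gamma/(\gamma-2)})$. This rate is optimal when only the growth condition is known [20]. Quadratic growth gives a linear rate, but it can fail for semidefinite constraints, where the available exponent $\gamma$ is exponential in the singularity degree [23].

If $(\mathbf P)$ violates Slater's condition, then $(\mathbf D)$ may have no solution. The objective values of the exact APG method still converge [5], but possibly much more slowly than $1/k^2$; see Remark 2. Objectives that are unbounded below are studied in [22].

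Rates faster than every power of $k$ are known in other settings. Davis, Drusvyatskiy and Jiang [11] obtain a local, nearly linear rate for smooth functions with fourth-order growth. Cutting-plane methods converge linearly in any fixed dimension $d$ [19], but their rate deteriorates with $d$ and they store order $d^2$ numbers. For $(\mathbf D)$ this means order $n^4$. The recursive variants in [6] save memory at the price of a power of $\log(1/\varepsilon)$ that reaches $d$ when the memory is linear in $d$.

In this paper we construct a method with the storage and the cycles of ABCGD, and we prove the following.

* It keeps the bound of [24, Theorem 3.1]. If $F$ is semialgebraic and bounded below, its objective gap is $O(e^{-c\sqrt k})$, whether or not the infimum is attained (Theorem 3.2).
* It solves every feasible problem $(\mathbf P)$ with semialgebraic $\mathcal P$ and $\mathcal K$ to accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ cycles, with no constraint qualification (Corollary 4.1).
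* The underlying estimate is dimension-free, and its order $\log^2(1/\varepsilon)$ is optimal among deterministic first-order methods (Theorem 5.1).

To our knowledge, only polynomial rates were previously available for APG-type or block descent methods on general semialgebraic problems, or on general LSSDP problems.

The method rests on two observations. The minimizer $x(\lambda)$ of a Tikhonov regularization of $F$ can be computed at a linear rate when $\lambda$ is not small. Moreover, $\lambda x(\lambda)$ is an analytic function of a root of $\lambda$. Hence $x(\lambda)$ for an exponentially small $\lambda$ can be recovered from values at moderate $\lambda$.

Extrapolation in a penalty or regularization parameter is an old idea [13, 8]. Bach [3] used it to improve polynomial rates of first-order methods. Extrapolation in a fractional power of the path parameter is the power series endgame of Morgan, Sommese and Wampler [18], and fractional expansions of the central path of semidefinite programs are studied in [4]. Our contribution is the global first-order scheme, its complexity bound and the matching lower bound.

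Section 2 collects the tools. Section 3 presents the method and the main theorem, and Section 4 specializes them to $(\mathbf D)$. Section 5 proves the lower bound, and Section 6 concludes.

**Notation.** For a self-adjoint positive semidefinite operator $\mathcal H$ we put $\|x\|_{\mathcal H}=\langle x,\mathcal Hx\rangle^{1/2}$. The same symbol denotes the Hermitian extension to complex vectors. A function is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities.

## 2 Preliminaries

We work in the setting of [24, Section 3], except that (1) need not be solvable. We use only the following consequences of the hypotheses made there; see [24, Proposition 2.2]. For each $y\in\mathcal X$, the minimum defining $f(y)$ is attained at a unique point $x_0(y)$. The function $f$ is convex and differentiable, with $\nabla f(y)=\nabla_x\phi(x_0(y),y)$. Finally,

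$$
f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_{\mathcal Q}^2\qquad\forall\,x,y\in\mathcal X, \tag{3}
$$

where $\mathcal Q\succeq0$ is a given operator with positive definite diagonal blocks $\mathcal Q_{ii}$.

### 2.1 An inexact block symmetric Gauss–Seidel cycle

Let $\mathcal D$ and $\mathcal U$ be the block diagonal and strictly upper block triangular parts of $\mathcal Q$, and put

$$
\mathcal H=\mathcal Q+\mathcal U\mathcal D^{-1}\mathcal U^*,\qquad \beta=2\|\mathcal D^{-1/2}\|+\|\mathcal H^{-1/2}\|.
$$

We need the decomposition theorem of Li, Sun and Toh [16], as stated in [24, Propositions 2.3 and 2.4]. It says first that $\mathcal H\succ0$. Next, let $\tilde p$ be closed, proper and convex, and let $a,w\in\mathcal X$. Starting from $w$, minimize $\tilde p(x_1)+\langle a,x\rangle+\frac12\|x-w\|^2_{\mathcal Q}$ over the blocks in the order $s,\dots,2,1,2,\dots,s$. Allow residual vectors $\hat\delta$ in the backward sweep and $\delta$ in the forward sweep. Then the result is the exact minimizer of

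$$
\tilde p(x_1)+\langle a,x\rangle+\tfrac12\|x-w\|_{\mathcal H}^2-\langle\Delta,x\rangle
$$

for a vector $\Delta$ with $\|\mathcal H^{-1/2}\Delta\|\le\beta\max\{\|\delta\|,\|\hat\delta\|\}$.

Fix $x^0\in\operatorname{dom}F$ once and for all. For $0\le\lambda\le1$ define

$$
F_\lambda(x)=F(x)+\tfrac\lambda2\|x-x^0\|_{\mathcal H}^2,\qquad \widetilde F_\lambda=F_\lambda/(1+\lambda).
$$

A *cycle for $F_\lambda$ at $y$ with tolerance $\epsilon$* computes $x_0(y)$ and then performs the two sweeps with

$$
\tilde p=\frac{p}{1+\lambda},\qquad a=\frac{\nabla f(y)}{1+\lambda},\qquad w=\frac{y+\lambda x^0}{1+\lambda},\qquad \max\{\|\delta\|,\|\hat\delta\|\}\le\epsilon .
$$

For $\lambda=0$ this is the cycle of [24]. For every $\lambda$, its linear systems have the same coefficient operators $\mathcal Q_{ii}$.

**Lemma 2.1.** *The result $x^+$ of such a cycle satisfies, for all $u\in\mathcal X$,*

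$$
\widetilde F_\lambda(x^+)+\tfrac12\|x^+-u\|_{\mathcal H}^2\le \widetilde F_\lambda(u)+\tfrac12\|y-u\|_{\mathcal H}^2+\beta\epsilon\|x^+-u\|_{\mathcal H}. \tag{4}
$$

*Proof.* Let $h=(f+\frac\lambda2\|\cdot-x^0\|^2_{\mathcal H})/(1+\lambda)$ and

$$
J(x)=\tilde p(x_1)+h(y)+\langle\nabla h(y),x-y\rangle+\tfrac12\|x-y\|^2_{\mathcal H}.
$$

By convexity, (3) and $\mathcal Q\preceq\mathcal H$, we have $\widetilde F_\lambda\le J\le\widetilde F_\lambda+\frac12\|\cdot-y\|_{\mathcal H}^2$. Since $\nabla h(y)+\mathcal H(x-y)=a+\mathcal H(x-w)$, the point $x^+$ minimizes $J-\langle\Delta,\cdot\rangle$. Strong convexity gives $J(x^+)+\frac12\|x^+-u\|_{\mathcal H}^2\le J(u)+\langle\Delta,x^+-u\rangle$, and (4) follows. ∎

### 2.2 The inexact ABCGD method with regularization

> **Algorithm 1.** Input $\lambda\in[0,1]$, $u^0\in\operatorname{dom}F$ and numbers $\epsilon_k\ge0$. Put $y^1=u^0$ and $t_1=1$. For $k=1,2,\dots$:
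>
> **Step 1.** Obtain $u^k$ by a cycle for $F_\lambda$ at $y^k$ with tolerance $\epsilon_k/(\sqrt2\,t_k)$.
>
> **Step 2.** Put $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ and $y^{k+1}=u^k+\frac{t_k-1}{t_{k+1}}(u^k-u^{k-1})$.

For $\lambda=0$ this is the ABCGD method. The next estimate is essentially the one in [15, 24], and we include its short proof.

**Proposition 2.2.** *If $x^*$ minimizes $F_\lambda$ and $\bar\epsilon_k=\epsilon_1+\dots+\epsilon_k$, then*

$$
F_\lambda(u^k)-F_\lambda(x^*)\le\frac{2(1+\lambda)}{(k+1)^2}\big(\|u^0-x^*\|_{\mathcal H}+\sqrt2\,\beta\bar\epsilon_k\big)^2 .
$$

*Proof.* Put $t_0=0$, $z^0=u^0$, $z^k=u^{k-1}+t_k(u^k-u^{k-1})$ and

$$
\Phi_k=2t_k^2\big(\widetilde F_\lambda(u^k)-\widetilde F_\lambda(x^*)\big)+\|z^k-x^*\|_{\mathcal H}^2 .
$$

For $u=(1-1/t_k)u^{k-1}+x^*/t_k$ we have $t_k(u^k-u)=z^k-x^*$ and $t_k(y^k-u)=z^{k-1}-x^*$. Multiply (4) by $2t_k^2$, and use convexity and $t_k^2-t_k=t_{k-1}^2$. This gives $\Phi_k\le\Phi_{k-1}+\sqrt2\beta\epsilon_k\sqrt{\Phi_k}$, so $\sqrt{\Phi_k}\le\sqrt{\Phi_{k-1}}+\sqrt2\beta\epsilon_k$. Now sum over $k$ and use $t_k\ge(k+1)/2$. ∎

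For $0<\lambda\le1$, let $x(\lambda)$ be the unique minimizer of $F_\lambda$. We approximate it by the usual restarting scheme [20]. Put $n_\lambda=\lfloor12/\sqrt\lambda\rfloor$ and $u(\lambda,0)=x^0$. For $i\ge1$, let $u(\lambda,i)$ be the result of $n_\lambda$ iterations of Algorithm 1, started at $u(\lambda,i-1)$ with $\epsilon_k=2^{-i}/n_\lambda$.

**Proposition 2.3.** *For all $i\ge0$, $\ \|u(\lambda,i)-x(\lambda)\|_{\mathcal H}\le2^{-i}\big(\|x^0-x(\lambda)\|_{\mathcal H}+\beta\big)$.*

*Proof.* Call the left side $d_i$. Strong convexity and Proposition 2.2 give $\frac\lambda2d_i^2\le\frac{4\lambda}{144}(d_{i-1}+\sqrt2\beta2^{-i})^2$. Thus $d_i\le\frac14(d_{i-1}+\sqrt2\beta2^{-i})$, and induction on $i$ finishes the proof. ∎

### 2.3 The regularization path

**Definition 2.4.** Let $q\ge1$ be an integer, $0<\rho\le1$ and $M\ge0$. The problem is *regular of type $(q,\rho,M)$* if there is a function $\psi$, holomorphic near the closed unit disc and with values in the complexification of $\mathcal X$, such that

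$$
\psi(\zeta)=\zeta^q\big(x(\rho\zeta^q)-x^0\big)\quad(0<\zeta\le1),\qquad \|\psi(\zeta)\|_{\mathcal H}\le M\quad(|\zeta|\le1).
$$

The factor $\zeta^q$ allows the path to be unbounded. Rescaling $\zeta$ shows that

$$
\text{type }(q,\rho,M)\ \text{ implies type }\ (q,\rho',M\rho/\rho')\quad\text{for }0<\rho'\le\rho. \tag{5}
$$

We use two standard facts [7, 12]. By the Tarski–Seidenberg theorem, anything defined from semialgebraic data by a first-order formula is semialgebraic. By Puiseux's theorem, if $\chi$ is a bounded semialgebraic function on an interval $(0,\lambda_1]$, then for some integer $q\ge1$ the function $\chi(\zeta^q)$ equals a convergent power series in $\zeta$ for all small $\zeta>0$. In particular, if $\chi(\lambda)\to0$ as $\lambda\downarrow0$, then $\chi(\lambda)=O(\lambda^{1/q})$.

**Proposition 2.5.** *If $F$ is semialgebraic, then the problem is regular of some type. This holds in particular if $\varphi$, $p$ and $\phi$ are semialgebraic.*

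*Proof.* The map $\chi(\lambda)=\lambda(x(\lambda)-x^0)$ is semialgebraic. Since $F$ has an affine minorant, there is a constant $C$ with $F(x^0)-F(x)\le C(1+\|x-x^0\|_{\mathcal H})$ for all $x$. From $F_\lambda(x(\lambda))\le F(x^0)$ we obtain

$$
\tfrac\lambda2\|x(\lambda)-x^0\|^2_{\mathcal H}\le C\big(1+\|x(\lambda)-x^0\|_{\mathcal H}\big),
$$

so $\chi$ is bounded on $(0,1]$.

Apply Puiseux's theorem to each coordinate and take a common $q$. We get $\zeta_*\in(0,1]$ and a power series $\Psi$, convergent for $|\zeta|<2\zeta_*$, with $\Psi(\zeta)=\chi(\zeta^q)$ on $(0,\zeta_*]$. Take $\rho=\zeta_*^q$ and $\psi(\zeta)=\Psi(\zeta_*\zeta)/\rho$. ∎

### 2.4 A rational extrapolation formula

For integers $q\ge1$ and $m\ge2$, put $J=6qm$ and $\zeta_0=2^{-m/q}$. For $j=1,\dots,J$ define

$$
\zeta_j=1-\frac{1+j/J}{4q},\qquad B(\zeta)=\prod_{i=1}^J\frac{\zeta-\zeta_i}{1-\zeta_i\zeta},\qquad w_j=\frac{B(\zeta_0)}{B'(\zeta_j)(\zeta_0-\zeta_j)}. \tag{6}
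$$

By convexity, $4^{-t}\le1-3t/4$ on $[0,1]$. Together with Bernoulli's inequality this gives

$$
\zeta_0\le1-\frac3{4q},\qquad 1-\frac1{2q}\le\zeta_j\le1-\frac1{4q},\qquad \zeta_j^q\ge\frac12\qquad(1\le j\le J). \tag{7}
$$

The next lemma applies the classical Hermite–Walsh error formula [25] to these nodes.

**Lemma 2.6.** *Let $\psi$ be holomorphic near the closed unit disc, with $\|\psi\|_{\mathcal H}\le M$ on that disc. Then*

$$
\Big\|\psi(\zeta_0)-\sum_{j=1}^Jw_j\psi(\zeta_j)\Big\|_{\mathcal H}\le\tfrac43\,qM\,4^{-m},\qquad \sum_{j=1}^J|w_j|\le\tfrac12\,4^{-m}32^J .
$$

*Proof.* Each factor of $|B(\zeta_0)|$ is at most $\zeta_i$, so $|B(\zeta_0)|\le e^{-J/(4q)}\le4^{-m}$. By the residue theorem,

$$
\psi(\zeta_0)-\sum_jw_j\psi(\zeta_j)=\frac{B(\zeta_0)}{2\pi \mathrm i}\oint_{|\zeta|=1}\frac{\psi(\zeta)\,d\zeta}{B(\zeta)(\zeta-\zeta_0)} .
$$

On the unit circle $|B|=1$ and $|\zeta-\zeta_0|\ge3/(4q)$. This proves the first bound.

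For $i,j\ge1$ we have $1-\zeta_i\zeta_j\le1/q$, $\ \zeta_j-\zeta_0\ge1/(4q)$ and $|\zeta_i-\zeta_j|=|i-j|/(4qJ)$. Therefore

$$
|w_j|=|B(\zeta_0)|\,\frac{1-\zeta_j^2}{\zeta_j-\zeta_0}\prod_{i\ne j}\frac{1-\zeta_i\zeta_j}{|\zeta_i-\zeta_j|}\le4^{1-m}\frac{(4J)^{J-1}}{(j-1)!\,(J-j)!}.
$$

The right sides sum to $4^{1-m}8^{J-1}J^J/J!\le\frac124^{-m}(8e)^J$, and $8e<32$. ∎

## 3 An extrapolated inexact ABCGD method

We first suppose that $q$ and $\rho$ are known.

> **Algorithm 2.** Input integers $q\ge1$ and $m\ge2$, and $\rho\in(0,1]$. Define $J,\zeta_j,w_j$ as in Section 2.4.
>
> **Step 1.** With $\lambda_j=\rho\zeta_j^q$, accumulate the sum
> $$y=x^0+2^m\sum_{j=1}^Jw_j\zeta_j^q\big(u(\lambda_j,5J)-x^0\big).$$
>
> **Step 2.** Return the result $x^+$ of one cycle for $F_0=F$ at $y$ with tolerance $2^{-m}$.

**Proposition 3.1.** *Algorithm 2 uses at most $3100\,q^2m^2/\sqrt\rho$ cycles on any problem. If the problem is regular of type $(q,\rho,M)$, then*

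$$
F(x^+)\le F(u)+2^{-m-1}\rho\,\|u-x^0\|_{\mathcal H}^2+4^{-m}(3qM+\beta)^2\qquad\forall\,u\in\mathcal X. \tag{8}
$$

*Proof.* By (7), $\lambda_j\ge\rho/2$. The number of cycles is therefore at most $5J^2\cdot12\sqrt{2/\rho}+1\le3100\,q^2m^2/\sqrt\rho$.

Let $\bar x=x(2^{-m}\rho)$, so that $\bar x=x^0+2^m\psi(\zeta_0)$. By (7) again, $\|x(\lambda_j)-x^0\|_{\mathcal H}\le2M$. Proposition 2.3 then gives

$$
\big\|\zeta_j^q\big(u(\lambda_j,5J)-x^0\big)-\psi(\zeta_j)\big\|_{\mathcal H}\le32^{-J}(2M+\beta).
$$

Combining this with both parts of Lemma 2.6, we get

$$
\|y-\bar x\|_{\mathcal H}\le2^{-m}\big(\tfrac43qM+M+\tfrac12\beta\big)\le2^{-m}(3qM+\beta).
$$

Apply (4) with $\lambda=0$, $u=\bar x$ and $\epsilon=2^{-m}$, and use $\beta\epsilon t-\frac12t^2\le\frac12\beta^2\epsilon^2$. This yields

$$
F(x^+)\le F(\bar x)+\tfrac12\|y-\bar x\|_{\mathcal H}^2+\tfrac12\beta^24^{-m}\le F(\bar x)+4^{-m}(3qM+\beta)^2 .
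$$

Finally, $F(\bar x)\le F_\lambda(\bar x)\le F_\lambda(u)$ for $\lambda=2^{-m}\rho$. ∎

To remove the need to know $q$ and $\rho$, we try all candidates on the following *schedule*. It consists of stages $l=1,2,\dots$. Stage $l$ calls Algorithm 2 with

$$
q,\qquad \rho=16^{-i},\qquad m=\Big\lfloor\frac{2^l}{q^2(i+1)2^i}\Big\rfloor, \tag{9}
$$

in turn for each of the finitely many pairs of integers $q\ge1$, $i\ge0$ for which $m\ge2$.

> **Algorithm 3.** Input $x^0$, a summable sequence $\epsilon_k\ge0$ and an integer $\nu\ge1$. Put $\tilde x=x^0$. For $k=1,2,\dots$:
>
> **Step 1.** Compute the $k$th iterate $x^k$ of Algorithm 1 with $\lambda=0$ and starting point $x^0$.
>
> **Step 2.** If $\nu$ divides $k$, execute the next cycle of the schedule. If this completes a call whose result $x^+$ satisfies $F(x^+)<F(\tilde x)$, replace $\tilde x$ by $x^+$.
>
> The output $\hat x^k$ after $k$ iterations is whichever of $x^k$ and $\tilde x$ has the smaller value of $F$.

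The first $k$ iterations use at most $(1+1/\nu)k$ cycles. We can now state the main result.

**Theorem 3.2.** *The outputs of Algorithm 3 have the following properties.*

**(i)** *If $F$ has a minimizer $x^*$, then with $\tau=\frac12\|x^0-x^*\|^2_{\mathcal H}$,*

$$
F(\hat x^k)-F(x^*)\le\frac4{(k+1)^2}\big(\sqrt\tau+\beta\bar\epsilon_k\big)^2 .
$$

**(ii)** *Suppose that the problem is regular of type $(q,\rho,M)$, and put*

$$
\kappa=\frac{\rho^{1/4}}{424\sqrt\nu\,q^2\,(2+\ln(1/\rho))}.
$$

*Then for all $k\ge9/\kappa^2$ and all $u\in\mathcal X$,*

$$
F(\hat x^k)\le F(u)+2^{-\kappa\sqrt k}\Big(\|u-x^0\|_{\mathcal H}^2+(48qM+\beta)^2\Big). \tag{10}
$$

**(iii)** *Suppose that $F$ is semialgebraic. Then there is $c>0$ such that, for all sufficiently large $k$,*

$$
F(\hat x^k)-\inf F\le e^{-c\sqrt k}\quad\text{if }\inf F>-\infty,\qquad\quad F(\hat x^k)\le-e^{c\sqrt k}\quad\text{if }\inf F=-\infty .
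$$

*The same statements hold for $\bar F(x_0(\hat x^k),\hat x^k)$, which equals $F(\hat x^k)$.*

*Proof.* **Part (i).** This follows from $F(\hat x^k)\le F(x^k)$ and Proposition 2.2.

**Part (ii).** By Proposition 3.1, the call (9) uses at most $3100\cdot4^l/(q^2(i+1)^2)$ cycles. Stage $l$ thus uses at most $3100(\pi^2/6)^24^l\le8400\cdot4^l$ cycles, and stages $1,\dots,l$ together use at most $11200\cdot4^l$.

Let $l$ be the largest integer with $11200\cdot4^l\le k/\nu$. Since $\kappa\sqrt k\ge3$, we have $l\ge1$. Stage $l$ is complete after $k$ iterations, and $2^l>\sqrt{k/\nu}/212$.

Let $i\ge0$ be the least integer with $16^{-i}\le\rho$. Then $16^i<16/\rho$, so $2^i<2\rho^{-1/4}$ and $i+1\le2+\ln(1/\rho)$. By (5), the problem is regular of type $(q,16^{-i},16M)$. The number $m$ in (9) satisfies $m>\kappa\sqrt k-1\ge2$, so this call belongs to stage $l$. Its result satisfies (8) with $16^{-i}$ and $16M$ in place of $\rho$ and $M$. Since $4^{-m}\le2^{-m-1}\le2^{-\kappa\sqrt k}$, we obtain (10).

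**Part (iii).** By Proposition 2.5, part (ii) applies. Let $V(\lambda)=\min F_\lambda$ and $\theta_k=2^{-\kappa\sqrt k}$. Minimizing (10) over $u$ gives

$$
F(\hat x^k)\le V(2\theta_k)+O(\theta_k).
$$

The function $V$ is semialgebraic and decreases to $\inf F$ as $\lambda\downarrow0$. If $\inf F$ is finite, Puiseux's theorem gives $V(\lambda)-\inf F=O(\lambda^a)$ for some $a>0$. Otherwise we apply it to $1/V$ and get $V(\lambda)\le-c'\lambda^{-a}$ for small $\lambda$, with $a,c'>0$. Both claims follow. ∎

**Remark 1.** (a) Part (i) is inherited from Step 1 and contains the bound of [24, Theorem 3.1]. The new content is in parts (ii) and (iii), neither of which assumes that a minimizer exists.

(b) The terms of the sum in Algorithm 2 are computed and added one at a time. Algorithm 3 therefore stores a fixed number of vectors. It evaluates $F$ only at the end of a call and when an output is requested.

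(c) The cycles in Step 2 need smaller tolerances than those in Step 1. During the first $k$ iterations they are at least $2^{-O(\sqrt k)}$, so the accuracy demanded of the subproblems is a fixed power of the accuracy in (10). We count cycles and assume real arithmetic. Since the weights $w_j$ are large, an implementation may need extended precision.

## 4 The extrapolated inexact ABCD method for (D)

As in [24], let $\mathcal A_E$ be onto. Write $(\mathbf D)$ in the form (1) with

$$
x_0=(Z,v),\qquad x=(S,y_I,y_E),\qquad \varphi(Z,v)=\delta^*_{\mathcal P}(-Z)+\delta^*_{\mathcal K}(-v),\qquad p=\delta_{\mathcal S^n_+},
$$

and let $\phi$ be the remaining quadratic function. Take for $\mathcal Q$ the Hessian of $\phi$ with respect to $x$. Its diagonal blocks are $\mathcal I$, $\mathcal A_I\mathcal A_I^*+\mathcal I$ and $\mathcal A_E\mathcal A_E^*$.

For every $\lambda$, a cycle then consists of one projection onto each of $\mathcal P$, $\mathcal K$ and $\mathcal S^n_+$, and two linear solves with each of the last two blocks. These are the operations of Algorithm ABCD-1 in [24]. To a dual point we attach the primal pair

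$$
X=\mathcal A_E^*y_E+\mathcal A_I^*y_I+S+Z+G,\qquad s=g+v-y_I. \tag{11}
$$

Let $(X^k,s^k)$ be the pair attached to $(x_0(\hat x^k),\hat x^k)$.

**Corollary 4.1.** *Let $\mathcal P$ and $\mathcal K$ be semialgebraic, for instance polyhedral. There is $c>0$ such that the following holds for all sufficiently large $k$. If $(\mathbf P)$ is feasible, with solution $(X^*,s^*)$ and optimal value $\mathrm{val}$, then*

$$
\tfrac12\|X^k-X^*\|^2+\tfrac12\|s^k-s^*\|^2\ \le\ F(\hat x^k)+\mathrm{val}\ \le\ e^{-c\sqrt k}.
$$

*If $(\mathbf P)$ is infeasible, then $F(\hat x^k)\le-e^{c\sqrt k}$.*

*Proof.* Let $\vartheta(u_1,\dots,u_5)$ be the infimum of the objective of $(\mathbf P)$ subject to

$$
\mathcal A_EX-b_E=u_1,\quad \mathcal A_IX-s=u_2,\quad X-u_3\in\mathcal S^n_+,\quad X-u_4\in\mathcal P,\quad s-u_5\in\mathcal K .
$$

The function $\vartheta$ is proper and convex. It is lower semicontinuous because the objective is coercive and the sets are closed. Its conjugate at $(y_E,y_I,S,Z,v)$ is the objective of $(\mathbf D)$. Hence $\inf F=-\vartheta^{**}(0)=-\vartheta(0)$, also when $\vartheta(0)=+\infty$. As $F$ is semialgebraic, Theorem 3.2(iii) gives both upper bounds.

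Now let $(\mathbf P)$ be feasible. By the feasibility of $(X^*,s^*)$, the sum of the first four terms in $(\mathbf D)$ is at least

$$
-\langle X^*,\mathcal A_E^*y_E+S+Z\rangle-\langle s^*,v\rangle=-\langle X^*,X-G\rangle-\langle s^*,s-g\rangle,
$$

with $(X,s)$ as in (11). Adding the other terms and completing the squares gives $\bar F\ge\frac12\|X-X^*\|^2+\frac12\|s-s^*\|^2-\mathrm{val}$. ∎

**Remark 2.** The ABCD method alone has no such rate, even with restarts. Take $n=2$, the single constraint $X_{11}=0$, $\mathcal P=\mathcal S^2$ and $G=\begin{pmatrix}0&1\\1&1\end{pmatrix}$. For $S\succeq0$,

$$
F-\inf F=\tfrac12(y_E+S_{11})^2+(S_{12}+1)^2+S_{22}+\tfrac12S_{22}^2 .
$$

If this gap is below $1/4$, then $|S_{12}|>1/2$, so the gap is at least $S_{22}\ge1/(4S_{11})$.

With exact cycles and any momentum coefficients in $[0,1]$, inequality (4) with $u=x^{k-1}$ shows that $F(x^k)+\frac12\|x^k-x^{k-1}\|_{\mathcal H}^2$ is nonincreasing. The steps are therefore bounded, and $\|x^k\|=O(k)$. Thus the gap of ABCD is at least a positive multiple of $1/k$, while that of Algorithm 3 is $O(e^{-c\sqrt k})$.

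## 5 A matching lower bound

Consider the instances of (1) with

$$
\mathcal X_0=\mathcal X=\mathbb R^d,\qquad p=0,\qquad \phi(x_0,x)=\tfrac12\|x-x_0\|^2,\qquad \mathcal Q=\mathcal H=\mathcal I,\qquad x^0=0 .
$$

Here $F=f$ is the Moreau envelope of $\varphi$. A *deterministic first-order method* chooses points $y^1,y^2,\dots$, each an arbitrary function of the values and gradients of $f$ at the earlier points. We count its output as its last query. Memory and arithmetic are unrestricted, and one cycle costs one query.

**Theorem 5.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\rho\le1/100$ and $N\ge1$, and let $d$ be sufficiently large in terms of $N$. For every deterministic first-order method there is a semialgebraic instance of the above form that is regular of type $(1,\rho,2)$, has a minimizer of norm at most $2$, and satisfies*

$$
\min_{j\le N}F(y^j)-\min F\ \ge\ c_0\,\rho^8\exp\big(-C_0\,\rho^{1/4}\sqrt N\big).
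$$

For $\varepsilon\le c_0^2\rho^{16}$, Theorem 5.1 and Proposition 3.1 together show that the number of queries needed to reach accuracy $\varepsilon$ on this class is

$$
\Theta\big(\rho^{-1/2}\log^2(1/\varepsilon)\big).
$$

The proof uses a resisting oracle [19] together with smoothing, as in [14]. The additional difficulty is that the whole regularization path must remain analytic while the queries are answered. We prescribe the Gram kernel of the path in advance and reveal the path one direction at a time.

Throughout this section we put

$$
I=[0,\rho],\qquad b=6N\sqrt\rho,\qquad r=\lceil7\sqrt b\,\rceil,\qquad A=(200\cdot46^r/\rho^2)^2,
$$

and we assume $d\ge2N+r+2$.

### 5.1 An estimate for reproducing kernels

Let $m_0$ be the uniform measure of mass $A$ on $[\rho/2,\rho]$. For a finite measure $m\ge m_0$ on $I$, let $\Gamma(m)$ be the Gram matrix of $1,\mu,\dots,\mu^r$ in $L^2(m)$. Let $K^m$ be the reproducing kernel of the polynomials of degree at most $r$ in $L^2(m)$. Then

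$$
K^m(\mu,\mu)=\max\Big\{W(\mu)^2\Big/\int W^2dm\ :\ W\neq0,\ \deg W\le r\Big\}. \tag{12}
$$

This quantity is positive, and it does not increase when $m$ increases.

Given $\mu_1,\dots,\mu_N\in I$, write $K_j=K^{m_j}$ and define recursively

$$
\sigma_j=K_{j-1}(\mu_j,\mu_j)^{1/2},\qquad c_j=(3\sqrt{\mu_j})^{1/2},\qquad \omega_j=\frac{c_j^2}{(1-c_j^2)\sigma_j^2},
$$

where $m_j$ is $m_{j-1}$ plus an atom of mass $\omega_j$ at $\mu_j$. Note that $c_j^2\le0.3$. The Sherman–Morrison formula gives

$$
K_j(\mu,\mu')=K_{j-1}(\mu,\mu')-P_j(\mu)P_j(\mu'),\qquad P_j:=\frac{c_j}{\sigma_j}K_{j-1}(\cdot,\mu_j). \tag{13}
$$

**Lemma 5.2.** *For every choice of $\mu_1,\dots,\mu_N$, we have $K_N(0,0)\ge A^{-1}e^{-62\sqrt b}$.*

*Proof.* For $i\ge0$, let $m^{(i)}$ consist of $m_0$ and the atoms with $\mu_j>2^{-i}\rho$. Then $m^{(0)}=m_0$. Also $m^{(i)}=m_N$ for large $i$, because $\omega_j=0$ when $\mu_j=0$. Put $b_i=2^{-i/2}b$.

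Add the missing atoms to $m^{(i)}$ in increasing order of $j$. Just before atom $j$ is added, the current measure dominates $m_{j-1}$. By the matrix determinant lemma and (12), this addition multiplies the Gram determinant by at most

$$
1+\omega_j\sigma_j^2=(1-c_j^2)^{-1}\le e^{6\sqrt{\mu_j}}.
$$

Hence $\det\Gamma(m^{(i+1)})\le\det\Gamma(m_N)\le e^{b_i}\det\Gamma(m^{(i)})$. The eigenvalues of $\Gamma(m^{(i+1)})$ relative to $\Gamma(m^{(i)})$ are all at least $1$. By interlacing, the ratio of the two Gram determinants is therefore at most $e^{b_i}$ on every subspace of polynomials of degree at most $r$.

Let $n_i=\lfloor\sqrt{b_i}\rfloor$, so that $\sum_in_i\le7\sqrt b\le r$. Starting from $W_0=1$, we construct polynomials $W_i$ with $W_i(0)=1$ and $\deg W_i\le n_0+\dots+n_{i-1}$.

Given $W_i$, write $z=\mu/\rho$ and consider the polynomials $W_iz^l$ for $0\le l\le n_i$. Their Gram determinant in $L^2(m)$ is $\prod_lh_l(m)$, where $h_l(m)$ is the minimum of $\int T(z)^2W_i^2\,dm$ over monic polynomials $T$ of degree $l$. Thus for some $l\le n_i$,

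$$
h_l(m^{(i+1)})\le e^{b_i/(n_i+1)}h_l(m^{(i)})\le e^{\sqrt{b_i}}\int W_i^2\,dm^{(i)} .
$$

The last step uses the competitor $T=z^l$.

Let $T$ attain $h_l(m^{(i+1)})$. It is an orthogonal polynomial for a measure supported in $2^{-i-1}\le z\le1$, so its zeros lie in this interval and $|T(0)|\ge2^{-(i+1)n_i}$. Setting $W_{i+1}=W_iT(z)/T(0)$, we get

$$
\int W_{i+1}^2\,dm^{(i+1)}\le\exp\Big(\sqrt{b_i}\,\big(1+(i+1)\ln4\big)\Big)\int W_i^2\,dm^{(i)} .
$$

Since $\sum_{i\ge0}2^{-i/4}(1+(i+1)\ln4)<62$, we have $\int W_i^2\,dm_N\le Ae^{62\sqrt b}$ for large $i$. Now apply (12). ∎

### 5.2 Polynomial paths and their tangent planes

We say that a polynomial curve $U:\mathbb R\to\mathbb R^d$ *has kernel $K$* if $\langle U(\mu),U(\mu')\rangle=K(\mu,\mu')$ for all $\mu,\mu'$. Every subspace of dimension $r+1$ contains a curve with kernel $K_j$: take the orthonormal polynomials of $m_j$ as coordinates.

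The orthonormal polynomials of $m_0$ are $\sqrt{(2l+1)/A}\,\mathrm{Leg}_l(4\mu/\rho-3)$, where $\mathrm{Leg}_l$ is the Legendre polynomial. Laplace's integral gives $|\mathrm{Leg}_l(w)|\le23^l$ for complex $|w|\le11$. So any curve $U$ with kernel $K_0$ satisfies $\|U(\mu)\|^2=K_0(\mu,\bar\mu)\le46^{2r}/A$ for complex $|\mu|\le2\rho$. By the choice of $A$ and Cauchy's estimates,

$$
\|U(\mu)\|\le\frac{\rho^2}{200}\quad(|\mu|\le2\rho),\qquad \|U'(\mu)\|,\ \|U''(\mu)\|\le\frac1{100}\quad(\mu\in I). \tag{14}
$$

Fix a unit vector $e_0$. For a curve $U$ in $e_0^\perp$ with kernel $K_0$, define

$$
\xi(\mu)=(1-\mu)e_0+U(\mu),\qquad R=\|\xi(0)\|,\qquad \mathbb B=\{x:\|x\|\le R\},
$$

$$
v(\mu)=-\int_0^\mu t\,\langle\xi(t),\xi'(t)\rangle\,dt,\qquad a(\mu)=v(\mu)+\mu\|\xi(\mu)\|^2,\qquad L_\mu(x)=a(\mu)-\mu\langle\xi(\mu),x\rangle .
$$

Since $\|\xi(\mu)\|^2=(1-\mu)^2+K_0(\mu,\mu)$, the objects $R$, $\mathbb B$, $v$ and $a$ do not depend on the choice of $U$. By (14), $R\le1.001$ and $\langle\xi,\xi'\rangle<0$ on $I$. Consequently $\xi(I)\subset\mathbb B$ and $v\ge0$ on $I$.

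**Lemma 5.3.** *For $x\in\mathbb B$ and any orthogonal projector $\Pi$, the function $\mu\mapsto L_\mu(x)+\mu\|\Pi U(\mu)\|^2$ has second derivative at most $-1/2$ on $I$. Moreover,*

$$
L_{\mu'}(\xi(\mu))\le v(\mu)-\tfrac14(\mu-\mu')^2\qquad\forall\,\mu,\mu'\in I, \tag{15}
$$

*with equality when $\mu'=\mu$.*

*Proof.* Differentiation gives

$$
\partial_\mu L_\mu(x)=\langle(\mu\xi)',\xi-x\rangle,\qquad \partial^2_\mu L_\mu(x)=\langle(\mu\xi)'',\xi-x\rangle+\langle(\mu\xi)',\xi'\rangle .
$$

The $e_0$-components contribute $-3+4\mu+2\langle e_0,x\rangle\le-0.95$ to the second derivative. By (14), the other components contribute at most $0.04$, and $|(\mu\|\Pi U\|^2)''|\le0.001$. This proves the first claim.

For (15), take $\Pi=0$ and $x=\xi(\mu)$. At $\mu'=\mu$, the function $\mu'\mapsto L_{\mu'}(x)$ has value $v(\mu)$ and derivative zero, so (15) follows from the first claim. ∎

### 5.3 Proof of Theorem 5.1

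**Step 1: answering the queries.** Put $V_0=\operatorname{span}\{e_0\}$. When the query $y^j$ arrives, choose a unit vector $e_j$ orthogonal to $V_{j-1}$ and to $y^j$, and put $V_j=V_{j-1}+\operatorname{span}\{y^j,e_j\}$.

For a trial value $\mu_j\in I$, form $\sigma_j,c_j,P_j,K_j$ as in Section 5.1 and set $\alpha_j=\sqrt{\mu_j}\,c_j\sigma_j$. For $0\le i\le j$ write

$$
L^i_\mu(x)=a(\mu)-\mu\Big\langle(1-\mu)e_0+\sum_{l=1}^iP_l(\mu)e_l,\ x\Big\rangle .
$$

Define

$$
\ell_j(x)=L^{j-1}_{\mu_j}(x)+\mu_j\sigma_j^2-\alpha_j\langle e_j,x\rangle,\qquad \varphi_j=\max_{1\le i\le j}\ell_i+\delta_{\mathbb B},
$$

$$
w^j=\operatorname*{argmin}_x\big\{\varphi_j(x)+\tfrac12\|x-y^j\|^2\big\},\qquad \Theta_j(\mu)=L_\mu^j(w^j)+\mu K_j(\mu,\mu).
$$

The optimality condition for $w^j$ reads $(1+t)w^j=y^j-\sum_{i\le j}\theta_i\nabla\ell_i$, with $t\ge0$ and convex weights $\theta_i$. Hence

$$
w^j\in V_j,\qquad 0\le\langle e_j,w^j\rangle\le\alpha_j. \tag{16}
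$$

The function $\Theta_j$ is strictly concave on $I$. To see this, add to $\sum_{l\le j}P_le_l$ any curve in $V_j^\perp$ with kernel $K_j$. By (13) the sum has kernel $K_0$, and Lemma 5.3 applies with $\Pi$ the projector onto $V_j^\perp$.

All these objects depend continuously on the trial value $\mu_j$, and so does the unique maximizer of $\Theta_j$ on $I$. A continuous map from $I$ to itself has a fixed point. We may therefore fix $\mu_j$ so that $\mu_j$ maximizes $\Theta_j$. We answer the query with the value $\varphi_j(w^j)+\frac12\|y^j-w^j\|^2$ and the gradient $y^j-w^j$.

Since $P_j(\mu_j)\ge0$, (16) gives $L^{j-1}_{\mu_j}(w^j)\ge L^j_{\mu_j}(w^j)$. Also, $\mu_j\sigma_j^2-\alpha_j^2=\mu_jK_j(\mu_j,\mu_j)$. Using (16) once more, we find $\ell_j(w^j)\ge\Theta_j(\mu_j)$. Thus

$$
\varphi_j(w^j)\ge L^j_\mu(w^j)+\mu K_j(\mu,\mu)\qquad\forall\,\mu\in I. \tag{17}
$$

**Step 2: the instance.** After $N$ queries, choose a curve $U_N$ in $V_N^\perp$ with kernel $K_N$. Put $U_j=U_N+\sum_{l>j}P_le_l$. This curve has kernel $K_j$ and is an orthogonal projection of $U:=U_0$. With $\xi$ and $L_\mu$ built from $U$, define

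$$
\varphi=\max\Big\{\max_{\mu\in I}L_\mu,\ \max_{1\le j\le N}\ell_j\Big\}+\delta_{\mathbb B}.
$$

This function is closed, proper, convex and semialgebraic.

By (16), $L_\mu(w^j)=L_\mu^i(w^j)$ for all $i\ge j$. So (17) gives $L_\mu(w^j)\le\varphi_j(w^j)$. For $i>j$ it also gives

$$
\ell_i(w^j)=L^j_{\mu_i}(w^j)+\mu_iK_{i-1}(\mu_i,\mu_i)\le L^j_{\mu_i}(w^j)+\mu_iK_j(\mu_i,\mu_i)\le\varphi_j(w^j).
$$

Therefore $\varphi\ge\varphi_j$, with equality at $w^j$. It follows that $x_0(y^j)=w^j$, and our answers are the true values and gradients of $f$.

**Step 3: regularity.** We have

$$
L^{j-1}_{\mu_j}(\xi(\mu))=L_{\mu_j}(\xi(\mu))+\mu_jK_{j-1}(\mu_j,\mu),\qquad \alpha_jP_j(\mu)=3\mu_jK_{j-1}(\mu_j,\mu).
$$

Hence, for $\mu\in I$,

$$
\begin{aligned}
\ell_j(\xi(\mu))&=L_{\mu_j}(\xi(\mu))+\mu_j\big[K_{j-1}(\mu_j,\mu_j)-2K_{j-1}(\mu_j,\mu)\big]\\
&\le L_{\mu_j}(\xi(\mu))+\mu_j\|U_{j-1}(\mu_j)-U_{j-1}(\mu)\|^2\ \le\ v(\mu),
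\end{aligned}
$$

where the last inequality uses (14) and (15). Together with (15), this shows that $\varphi(\xi(\mu))=v(\mu)=L_\mu(\xi(\mu))$. Thus $-\mu\xi(\mu)\in\partial\varphi(\xi(\mu))$; that is, $\xi(\mu)$ minimizes $\varphi+\frac\mu2\|\cdot\|^2$. In particular $\min F=\min\varphi=0$, attained at $\xi(0)$, whose norm is less than $2$.

Minimizing $\varphi(x_0)+\frac12\|x-x_0\|^2+\frac\lambda2\|x\|^2$ first over $x$, we find

$$
x(\lambda)=\frac1{1+\lambda}\,\xi\Big(\frac\lambda{1+\lambda}\Big)\qquad(0<\lambda\le\rho).
$$

The right side is holomorphic near the disc $|\lambda|\le\rho$, and by (14) its norm is at most $2$ on that disc. So the instance is regular of type $(1,\rho,2)$.

**Step 4: the objective gap.** Put $\sigma=\|U_N(0)\|$ and $\mu=\sigma^2/16$. By (14), $\mu\in I$ and $\|U_N(\mu)\|\ge\sigma/2$. Since $v\ge0$, $w^j\in\mathbb B$ and $\|\xi'\|\le1.01$ on $I$,

$$
L_\mu(w^j)\ge\mu\|\xi(\mu)\|\big(\|\xi(\mu)\|-R\big)\ge-2\mu^2 .
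$$

Now (17) and Lemma 5.2 give, for every $j\le N$,

$$
F(y^j)\ge\varphi_j(w^j)\ge\frac{\mu\sigma^2}4-2\mu^2=\frac{K_N(0,0)^2}{128}\ge\frac{\rho^8\,e^{-124\sqrt b}}{128\cdot200^4\cdot46^{4r}} .
$$

Since $r\le7\sqrt b+1$ and $\sqrt b=\sqrt6\,\rho^{1/4}\sqrt N$, the theorem follows. ∎

## 6 Conclusions

Extrapolation along the regularization path improves the $O(1/k^2)$ rate of the inexact ABCGD method to $O(e^{-c\sqrt k})$ on all semialgebraic problems that are bounded below. It uses the same cycles and a fixed number of extra vectors, and it does not require a minimizer. For LSSDP with polyhedral side constraints, the primal iterates converge at this rate whenever the problem is feasible. The order $\sqrt k$ is optimal among dimension-free bounds for deterministic methods on regular problems.

These results concern complexity, and we make no claim about practical speed. We have not bounded $q$, $\rho$ and $M$ in terms of the data, and they may be very unfavourable. The hard instances of Section 5 are not LSSDP problems, and their dimension grows with $N$. It remains open whether a method with the same cycles and storage can converge linearly on each fixed LSSDP problem.

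## References

1. H. Attouch and J. Peypouquet, *The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$*, SIAM J. Optim., 26 (2016).
2. J.-F. Aujol, C. Dossal, H. Labarrière and A. Rondepierre, *Strong convergence of FISTA iterates under Hölderian and quadratic growth conditions*, arXiv:2407.17063.
3. F. Bach, *On the effectiveness of Richardson extrapolation in data science*, SIAM J. Math. Data Sci., 3 (2021).
4. S. Basu and A. Mohammad-Nezhad, *On the central path of semidefinite optimization: degree and worst-case convergence rate*, SIAM J. Appl. Algebra Geom., 6 (2022).
5. H. H. Bauschke, M. N. Bui and X. Wang, *Applying FISTA to optimization problems (with or) without minimizers*, arXiv:1811.09313.
6. M. Blanchard, J. Zhang and P. Jaillet, *Memory-constrained algorithms for convex optimization via recursive cutting-planes*, NeurIPS, 2023.
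7. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
8. C. Brezinski, M. Redivo-Zaglia, G. Rodriguez and S. Seatzu, *Extrapolation techniques for ill-conditioned linear systems*, Numer. Math., 81 (1998).
9. A. Chambolle and T. Pock, *A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions*, SMAI J. Comput. Math., 1 (2015). (An exact two-block precursor of [24].)
10. Y. Cui, D. F. Sun and K.-C. Toh, *Computing the best approximation over the intersection of a polyhedral set and the doubly nonnegative cone*, arXiv:1803.06566.
11. D. Davis, D. Drusvyatskiy and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, preprint, 2024.
12. L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996).
13. A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.
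14. C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015).
15. K. Jiang, D. F. Sun and K.-C. Toh, *An inexact accelerated proximal gradient method for large scale linearly constrained convex SDP*, SIAM J. Optim., 22 (2012).
16. X. Li, D. F. Sun and K.-C. Toh, *A block symmetric Gauss–Seidel decomposition theorem for convex composite quadratic programming and its applications*, arXiv:1703.06629.
17. C. Y. Lin, C. Song and J. Diakonikolas, *Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization*, arXiv:2303.16279.
18. A. P. Morgan, A. J. Sommese and C. W. Wampler, *A power series method for computing singular solutions to nonlinear analytic systems*, Numer. Math., 63 (1992).
19. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
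20. A. S. Nemirovskii and Yu. E. Nesterov, *Optimal methods of smooth convex minimization*, USSR Comput. Math. Math. Phys., 25 (1985).
21. V. Roulet and A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim., 30 (2020).
22. K. Sakabe, *Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space*, arXiv:2602.08618.
23. J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000).
24. D. F. Sun, K.-C. Toh and L. Yang, *An efficient inexact ABCD method for least squares semidefinite programming*, arXiv:1505.04278.
25. J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, American Mathematical Society, 1935.
26. Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu and T. Wu, *No universal remainder rate for Chambolle–Dossal acceleration*, arXiv:2609.31557.
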